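\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\P}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\DD}{\mathsf D}
\newcommand{\SP}{\mathsf S}
\newcommand{\GG}{\mathsf G}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{A necessary condition for stabilizing almost every oriented 2-dominant or conformally symplectic switched linear system}
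\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often one must switch to stabilize a discrete-time switched linear system of arbitrary dimension. There are three main results. First, for almost every oriented 2-dominant family (an open class defined by invariant quadratic cones), the growth rate under every switching signal is the time average of the logarithms of the spectral radii, up to an error of order $\nu\ln(1+1/\nu)$, where $\nu$ is the switching frequency. The same holds for half-dimensional volumes in almost every conformally symplectic family. If the subsystems have positive rates, stabilizing signals therefore have frequency bounded away from zero. Second, along every circle of rotated families in these classes, the exceptions have Hausdorff dimension zero. The planar case contains the Bochi--Fayad conjecture. Third, in every dimension $d\ge2$ the set of stabilizable pairs of matrices has a boundary of positive Lebesgue measure. For typical families with neither structure we prove only a weaker estimate.
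\end{abstract}

\section{Introduction}\label{s:intro}

A \emph{switched system} follows, at each instant, one member of a finite family of systems, chosen by a \emph{switching signal}. If all members are asymptotically stable linear systems, then every signal that switches slowly enough on average is stabilizing \cite{HM}. Kundu and Chatterjee \cite{KC} admitted unstable members. They gave a sufficient condition for stability that involves only the asymptotic statistics of the signal, assumed that its switching frequency stays positive, and left the search for a necessary condition open. Kundu \cite{K} later obtained an instability test of the same type in continuous time, and pointed out the gap between the two. That test rests on the smallest growth rate of each subsystem, so it cannot detect the instability of a saddle.

The difficulty is cancellation. A few switches may turn an expanded direction into a contracted one, and so undo an arbitrarily long period of growth. A necessary condition in terms of statistics must limit this effect for all signals at once.

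The question has been studied for two matrices $H,B\in SL_2(\R)$, with $H$ hyperbolic and $B$ elliptic. The Bochi--Fayad conjecture \cite{BF}, \cite[\S7]{BM}, \cite[Conjecture 1.2]{M} says that, for almost every such pair, all products containing a small enough proportion of $B$'s grow exponentially. Fayad and Krikorian \cite{FK} proved growth for products of length $t$ with at most $t^\alpha$ factors $B$, $\alpha<1/2$. Avila and Roblin \cite{AR} allowed $o(t/(\ln t\ln\ln t))$ such factors, and Morris \cite{M} proved an analogue of the conjecture for $H$ of rank one. Bochi and Morris \cite{BM} connected the conjecture with the size of the set on which the lower spectral radius is discontinuous.

Here we treat finite families in arbitrary dimension. Our contributions are the following.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item For almost every oriented 2-dominant family, we determine the growth rate under every signal from its activation times, up to an error of optimal order that vanishes with the switching frequency. For almost every conformally symplectic family we prove the same estimate for half-dimensional volumes. This gives a necessary condition for stabilization (Theorem \ref{t:main}).
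\item In both classes, we bound the cancellation in a product by a multiple of the length of its description. The bound holds for \emph{every} family after a rotation through any angle outside a set of Hausdorff dimension zero (Theorem \ref{t:block}). It yields the Bochi--Fayad statement for every group $Sp(2n,\R)$ (Corollary \ref{c:BF}).
\item For every $d\ge2$ we exhibit an open set of pairs of $d\times d$ matrices in which the stabilizable pairs are open and dense, while the others have positive measure (Theorem \ref{t:fat}).
\end{itemize}
We do not obtain the main estimate for general families. For almost every family of unstable systems, with no structural assumption, we show only that stabilization requires at least of order $\sqrt{t/\ln t}$ switches by time $t$ (Proposition \ref{p:general}).

We set up the problem in \S\ref{s:prelim} and state the results in \S\ref{s:main}. An example is given in \S\ref{s:ex}, and open questions in \S\ref{s:concl}. All proofs are collected in \S\ref{s:proofs}.

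\medskip\noindent\textbf{Notation.} We write $a:b$ for the set of integers from $a$ to $b$, $\norm\cdot$ for the Euclidean norm and its operator norm, and $\rho(\cdot)$ for the spectral radius. Eigenvalues $\lambda_1(M),\lambda_2(M),\dots$ are ordered by decreasing modulus. The product of the $n$ largest singular values of $M$ is $\norm{\wedge^nM}$; it is submultiplicative. The constant $C$ may change from line to line, but never depends on the signal or on time.

\section{Preliminaries}\label{s:prelim}

Let $\P$ be a finite set, let $d\ge2$, and let $A_i\in\R^{d\times d}$, $i\in\P$, be invertible. We consider
\begin{equation}\label{e:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad t=0,1,\dots,
\end{equation}
with transition matrix $\Phi_\sigma(t)=A_{\sigma(t-1)}\cdots A_{\sigma(0)}$. A signal $\sigma$ is \emph{admissible} if it is an infinite walk on a given directed graph $G(\P,E(\P))$, which may have self-loops. It is \emph{stabilizing} if, in addition, \eqref{e:sys} is globally asymptotically stable, that is, $\Phi_\sigma(t)\to0$. The family is \emph{stabilizable} if such a signal exists.

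\subsection{Properties of the family}

We work with two classes of matrices. Each comes with an integer $n$.

\smallskip\noindent\textbf{Case (D), $n=1$.} Write $x=(x',x'')\in\R^2\times\R^{d-2}$, partition matrices accordingly, and put
\[
\K=\{x\ne0:\norm{x''}\le\norm{x'}\}.
\]
Let $\DD$ consist of the invertible $M$ with $M\K\subset\K$ and $\det M_{11}>0$. Let $\DD^\circ$ consist of those $M\in\DD$ that map $\K$ into its interior. The set $\DD^\circ$ is open in $\R^{d\times d}$.

\smallskip\noindent\textbf{Case (S), $d=2n$.} Let $J=\left(\begin{smallmatrix}0&-I_n\\ I_n&0\end{smallmatrix}\right)$. Let $\SP$ be the group of \emph{conformally symplectic} matrices, those with $M^\top JM=\gamma J$ for some $\gamma>0$. Sampled linear Hamiltonian systems with uniform damping are of this type.

\begin{definition}\label{d:dom}
The family $(A_i)$ is \emph{oriented 2-dominant} on $G$ if there are invertible matrices $T_i$ such that $T_iA_iT_{i'}^{-1}\in\DD^\circ$ for all $(i',i)\in E(\P)$.
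\end{definition}

This is the notion of dominance of \cite{FS,BJ} together with a sign condition, and it defines an open set of families. With the indefinite Lyapunov-like matrices $P_i=T_i^\top\diag(I_2,-I_{d-2})T_i$, the cone conditions follow from the inequalities
\[
A_i^\top P_iA_i-\gamma_{i'i}P_{i'}\succ0,\qquad \gamma_{i'i}\ge0 .
\]
No common invariant subspace is required. For $d=2$, every family with positive determinants qualifies.

Below, $\GG$ stands for either $\DD$ or $\SP$, and the \emph{rate} of a matrix is
\[
\chi(M)=\ln\abs{\lambda_1(M)\cdots\lambda_n(M)} .
\]
In case (D), $\chi(M)=\ln\rho(M)$. In both cases we identify the first $2n$ coordinates with $\C^n$ through $z_l=x_l+\ii x_{n+l}$. The \emph{rotation} $R_\phi\in\GG$ multiplies $z$ by $e^{\ii\phi}$ and fixes the remaining coordinates. Define
\[
V=2^{-1/2}(I_n,\,-\ii I_n,\,0)^\top\in\C^{d\times n},\qquad c(M)=\det(V^*MV).
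\]
The proof of Theorem \ref{t:block} uses only the following properties of the two classes.

\begin{fact}\label{f:c}
The set $\GG$ is closed under products. For $M,M',B_k\in\GG$:
\begin{enumerate}[label=(\roman*)]
\item $6^{-n}\norm{\wedge^nM}\le\abs{c(M)}\le\norm{\wedge^nM}$, and $c(R_\phi M)=e^{\ii n\phi}c(M)$.
\item $c(MM')=c(M)c(M')e^{h(M,M')}$, where $h$ is continuous and $\abs{\operatorname{Im}h}\le5n$.
\item The function $\phi\mapsto c(B_NR_\phi B_{N-1}\cdots R_\phi B_0)$ is a trigonometric polynomial of degree $nN$. Its coefficient of $e^{\ii nN\phi}$ is $\prod_{k=0}^Nc(B_k)$.
\end{enumerate}
\end{fact}

\subsection{Properties of the switching signal}

For $t\ge1$, split $\sigma(0),\dots,\sigma(t-1)$ into maximal constant runs. Let $N_t$ be their number, which is one more than the number of switches, and let $S_1,\dots,S_{N_t}$ be their lengths. The \emph{switching frequency} is $\nu(t)=N_t/t$, and $\kappa_i(t)$ is the time spent in subsystem $i$. By concavity,
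\begin{equation}\label{e:L}
L(t):=\sum_{k=1}^{N_t}\ln(1+S_k)\le t\,\psi(\nu(t)),\qquad \psi(\nu):=\nu\ln(1+1/\nu).
\end{equation}
The function $\psi$ is increasing, and $\psi(\nu)\to0$ as $\nu\to0$.

For a word $b=i_1\cdots i_s$ over $\P$ we write $\abs b=s$ and $A_b=A_{i_s}\cdots A_{i_1}$.

\section{Main Results}\label{s:main}

\begin{theorem}\label{t:main}
Fix $G$ and $d\ge2$. The following hold for Lebesgue almost every oriented 2-dominant family on $G$, with $n=1$, and for Haar almost every family in $\SP$, with $n=d/2$.
\begin{enumerate}[label=(\alph*)]
\item There is $C$ such that, for every admissible $\sigma$ and every $t\ge1$,
\begin{equation}\label{e:main}
\Bigl|\ln\norm{\wedge^n\Phi_\sigma(t)}-\sum_{i\in\P}\kappa_i(t)\chi(A_i)\Bigr|\le CL(t)\le Ct\,\psi(\nu(t)).
\end{equation}
\item Suppose that $\chi(A_i)>0$ at every vertex with a self-loop. Then there are $\nu_*,\eta>0$ such that, for all admissible $\sigma$, $\norm{\Phi_\sigma(t)}\ge e^{\eta t}$ whenever $\nu(t)\le\nu_*$. In particular, every stabilizing signal satisfies $\liminf_{t\to\infty}\nu(t)\ge\nu_*$.
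\item In the 2-dominant case, for almost every $x(0)$, estimate \eqref{e:main} also holds with $\norm{x(t)}$ in place of $\norm{\Phi_\sigma(t)}$, with $C$ depending on $x(0)$ as well.
\end{enumerate}
\end{theorem}

\begin{remark}
For the 2-dominant families of Theorem \ref{t:main}, every stabilizing signal satisfies
\[
\limsup_{t\to\infty}\Bigl(\sum_{i\in\P}\frac{\kappa_i(t)}t\ln\rho(A_i)-C\psi(\nu(t))\Bigr)\le0 .
\]
This necessary condition uses only asymptotic statistics, as does the sufficient condition of \cite{KC}. If $\nu(t)\to0$ the gap closes: $\Phi_\sigma(t)\to0$ exponentially if and only if $\limsup t^{-1}\sum_i\kappa_i(t)\ln\rho(A_i)<0$.
\end{remark}

\begin{remark}
No dwell time is assumed, so signals may contain arbitrarily long bursts of fast switching. The signal may also be designed with exact knowledge of the matrices. In (c) it may depend on $x(0)$, which covers state feedback.
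\end{remark}

Theorem \ref{t:main} follows from a statement about every family in $\GG$. Choose $\P_0\subset\P$, and put $A_i(\theta)=R_\theta A_i$ for $i\in\P_0$ and $A_i(\theta)=A_i$ otherwise. A \emph{dictionary} is a set $\B$ of words, called \emph{blocks}, each ending in a letter of $\P_0$, together with weights $q(b)>0$ such that $\sum_{b\in\B}q(b)\le1/4$. One may think of $\ln(1/q(b))$ as the length of a codeword for $b$.

\begin{theorem}\label{t:block}
Let $(A_i)$ be any finite family in $\GG$, and let $(\B,q)$ be any dictionary. For every $\theta\in[0,2\pi[$ outside a set of Hausdorff dimension zero, there is $C$ such that
\begin{equation}\label{e:block}
\ln\norm{\wedge^n\bigl(A_{b_N}(\theta)\cdots A_{b_1}(\theta)\bigr)}\ge\sum_{k=1}^N\Bigl(\ln\norm{\wedge^nA_{b_k}(\theta)}-C\ln\frac{\abs{b_k}}{q(b_k)}\Bigr)
\end{equation}
for all $N\ge1$ and all $b_1,\dots,b_N\in\B$.
\end{theorem}

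\begin{corollary}\label{c:BF}
Let $H,B\in\GG$. For every $\theta$ outside a set of Hausdorff dimension zero there is $C$ such that every product $M$ of $t-k$ factors $H$ and $k$ factors $R_\theta B$, in any order, satisfies
\[
\ln\norm{\wedge^nM}\ge t\chi(H)-C(k+1)\ln\Bigl(2+\frac t{k+1}\Bigr).
\]
\end{corollary}

\begin{remark}
Let $H\in Sp(2n,\R)$ have an eigenvalue off the unit circle, so that $\chi(H)>0$. By Corollary \ref{c:BF} and Fubini's theorem, for almost every $B\in Sp(2n,\R)$ all products with a small enough proportion of $B$'s grow at a uniform exponential rate. For $n=1$ this is the Bochi--Fayad conjecture. Compared with \cite{AR}, the number of $B$'s may be linear in $t$, the rank $n$ is arbitrary, and the exceptional angles have dimension zero.
\end{remark}

Since the constant in \eqref{e:main} exists for almost every family, one might expect it to be locally bounded. The next result shows that this fails, and that the error term has the right order. Let $\P=\{1,2\}$, with all transitions and self-loops admissible. Let $\U$ be the set of pairs $(A_1,A_2)\in\DD^\circ\times\DD^\circ$ such that
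\begin{itemize}[label=$\circ$,leftmargin=*]
\item $\abs{\lambda_1(A_1)}>1>\abs{\lambda_1(A_1)\lambda_2(A_1)}$;
\item $A_2$ has simple non-real eigenvalues $\rho(A_2)e^{\pm\ii\omega}$ with $\rho(A_2)>1$, and its other eigenvalues have smaller modulus.
\end{itemize}
This set is open in $(\R^{d\times d})^2$. It contains the pair $A_1=\diag(2,\frac14,\frac18I_{d-2})$, $A_2=R_{\pi/3}\diag(2I_2,I_{d-2})$.

\begin{theorem}\label{t:fat}
Let $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item The stabilizable pairs form an open and dense subset of $\U$.
\item There are $\eta,C>0$ and a subset of $\U$ of positive Lebesgue measure on which $\norm{\Phi_\sigma(t)}\ge e^{\eta t-C}$ for all $\sigma$ and $t$.
\item For every pair in $\U$ with $\omega/\pi$ irrational, there are periodic signals of arbitrarily small limiting frequency $\nu>0$ such that
\[
\limsup_{t\to\infty}\frac1t\Bigl(\ln\norm{\Phi_\sigma(t)}-\sum_i\kappa_i(t)\ln\rho(A_i)\Bigr)\le-\frac{\psi(\nu)}3 .
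\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (a) and (b), the boundary of the set of stabilizable pairs has positive measure. The lower spectral radius $\lim_t\min_\sigma\norm{\Phi_\sigma(t)}^{1/t}$ is discontinuous at every pair in (b). Moreover, any certificate of non-stabilizability that survives small perturbations, such as a finite system of strict matrix inequalities, must miss all of these pairs.
\end{remark}

Without structural assumptions we lose a factor $N_t$.

\begin{prop}\label{p:general}
For Lebesgue almost every family of $d\times d$ matrices there is $C$ such that, for all $\sigma$ and $t\ge1$,
\[
\ln\norm{\Phi_\sigma(t)}\ge\sum_i\kappa_i(t)\ln\rho(A_i)-CN_tL(t).
\]
If also $\rho(A_i)>1$ for all $i$, every stabilizing signal satisfies $\liminf_t N_t\sqrt{\ln t/t}>0$.
\end{prop}

\begin{remark}\label{r:dioph}
Removing this factor involves a Diophantine problem. Suppose that $A_1$ has a single, simple eigenvalue of maximal modulus, with right and left eigenvectors $v$ and $\xi$. Applied to the word $1^ab1^a$, with $a$ a large multiple of $\abs b$, estimate \eqref{e:main} with $n=1$ forces $\abs{\xi^\top A_bv}\ge e^{-C\abs b}$ for every word $b$. For typical general matrices, this resembles the conjecture of Gamburd, Jakobson and Sarnak \cite{GJS} on typical rotations. Proposition \ref{p:general} uses a sublevel set argument in the spirit of \cite{KR,FK}.
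\end{remark}

\section{Numerical Example}\label{s:ex}

Let $d=3$ and $\P=\{1,2\}$, with all transitions admissible, and let
\[
A_1=\begin{pmatrix}2&0&0\\0&1/4&0\\0&0&1/8\end{pmatrix},\qquad
A_2=R_\theta\begin{pmatrix}2&0&1\\0&2&0\\1/2&0&0\end{pmatrix}.
\]
Clearly $A_1\in\DD^\circ$. For $x\in\K$ and $y=A_2x$ we have $\norm{y'}\ge2\norm{x'}-\abs{x''}\ge\norm{x'}$ and $\abs{y''}\le\norm{x'}/2$. Hence $A_2\in\DD^\circ$, and iterating these inequalities gives $\rho(A_2)\ge3/2$. Both subsystems are unstable for every $\theta$, so the test of \cite{KC} does not apply.

For $\theta=\pi/2$ and $a\ge1$,
\[
A_1^aA_2A_1^a=\begin{pmatrix}0&-2^{1-a}&0\\2^{1-a}&0&32^{-a}\\4^{-a}/2&0&0\end{pmatrix},
\]
which has norm less than $3\cdot2^{-a}$. Concatenating the words $1^a21^a$ for $a=2,3,\dots$ gives a stabilizing signal with $\nu(t)\to0$ and $\kappa_2(t)/t\to0$. The same happens whenever the $(1,1)$ entry of some product vanishes. For instance, that entry of $A_2^2$ is $8\cos^2\theta+\frac12\cos\theta-4$, which vanishes when $\cos\theta=(\sqrt{513}-1)/32$.

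By Corollary \ref{c:BF}, such angles lie in a set of Hausdorff dimension zero. For every $\theta$ outside that set, every signal with $\kappa_2(t)/t\to0$ has growth rate exactly $\ln2$.

\section{Conclusion}\label{s:concl}

For almost every oriented 2-dominant or conformally symplectic family, we have bounded the cancellation that switching can produce in terms of the switching frequency. This gives a necessary condition for stabilization. It also shows that stabilizability is sensitive to perturbations on a set of positive measure in every dimension $d\ge2$.

We leave open whether \eqref{e:main} holds with $n=1$ for almost every family of real matrices (Remark \ref{r:dioph}). Our proof also gives no way to compute $C$ for a prescribed family, such as one with rational entries.

\section{Proofs}\label{s:proofs}

The proof of Theorem \ref{t:block} has three steps. Lemma \ref{l:roots} expresses cancellation through the roots of a polynomial. Lemma \ref{l:split} shows that many roots near $1$ require many disjoint subwords that are sensitive to rotation. Lemma \ref{l:budget} bounds the number of such subwords at all scales together.

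Inserting rotations and reading off a leading coefficient is the method of Herman \cite{He} and Avila and Bochi \cite{AB}; it also underlies \cite{AR}. In case (S), $\operatorname{Im}h$ is the classical cocycle of Guichardet and Wigner \cite{GW}. Lemma \ref{l:split} is in the spirit of inverse tunneling estimates \cite{Kl}, and Lemma \ref{l:budget} is modelled on Kraft's inequality.

\subsection{Proof of Fact \ref{f:c}, and three lemmas}

\begin{proof}[Proof of Fact \ref{f:c}]
\emph{Case (S).} Write $Mz=az+b\bar z$ on $\C^n$, so that $a=V^*MV$. The Cartan decomposition of the symplectic group gives $M=\sqrt\gamma\,U\diag(e^D,e^{-D})U'$, with $U,U'$ unitary and $D\ge0$ diagonal. Thus
\[
a=\sqrt\gamma\,U(\cosh D)U',\qquad b=\sqrt\gamma\,U(\sinh D)\overline{U'}.
\]
It follows that $\norm{a^{-1}b}<1$, $\norm{\bar ba^{-1}}<1$, and $2^{-n}\norm{\wedge^nM}\le\abs{c(M)}\le\norm{\wedge^nM}$. The complex linear part of $MM'$ is $aa'+b\bar b'=a(I+W)a'$, where $W=a^{-1}b\,\bar b'a'^{-1}$ and $\norm W<1$. So (ii) holds with $h=\operatorname{tr}\log(I+W)$, and $\abs{\operatorname{Im}h}<n\pi/2$.

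\emph{Case (D).} Here $c(M)=c(M_{11})$, and case (S) with $n=1$ applies to all $2\times2$ matrices of positive determinant. Put $X=M_{11}^{-1}M_{12}$ and $Y=M'_{21}(M'_{11})^{-1}$. Since $M'(x',0)\in\K$ for $x'\neq0$, we have $\norm Y\le1$. Also $\norm X<1$, for otherwise some vector $(-Xy,y)$ would lie in $\K$ and its image would have first component zero. Now
\[
(MM')_{11}=M_{11}(I+XY)M'_{11},\qquad\norm{XY}<1 .
\]
Hence $MM'\in\DD$. Since $\abs{c(I+XY)-1}\le\norm{XY}<1$, two applications of the planar case give (ii) with $\abs{\operatorname{Im}h}<3\pi/2$.

For $x\in\K$ we have $\norm{Mx}\le\sqrt2\norm{M_{11}(x'+Xx'')}\le2\norm{M_{11}}\norm x$. Any other vector lies in the span of two orthonormal vectors $(e',\pm e'')/\sqrt2\in\K$. So $\abs{c(M)}\le\norm M\le2\sqrt2\norm{M_{11}}\le6\abs{c(M)}$.

\emph{Both cases.} We have $R_\phi=e^{\ii\phi}VV^*+e^{-\ii\phi}\bar V\bar V^*+\Pi$, where $\Pi$ projects onto the last $d-2n$ coordinates. Thus $V^*R_\phi=e^{\ii\phi}V^*$, which completes (i). Finally, $V^*B_NR_\phi\cdots R_\phi B_0V$ is a matrix trigonometric polynomial of degree at most $N$, whose coefficient of $e^{\ii N\phi}$ is $(V^*B_NV)\cdots(V^*B_0V)$. Taking determinants gives (iii).
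\end{proof}

\begin{lemma}\label{l:roots}
Let $N\ge1$ and $B_0,\dots,B_N\in\GG$. Let $f(\phi)=c(B_NR_\phi\cdots R_\phi B_0)$, and let $\alpha$ be a continuous argument of $f$. Then $\alpha$ is increasing, $\alpha(\phi+2\pi)=\alpha(\phi)+2\pi nN$, and
\begin{equation}\label{e:factor}
f(\phi)=e^{-\ii nN\phi}\prod_{k=0}^Nc(B_k)\prod_{l=1}^{2nN}(e^{\ii\phi}-\zeta_l)\qquad\text{with all }\abs{\zeta_l}<1 .
\end{equation}
For $0<\delta\le1$, the number of $l$ with $\abs{1-\zeta_l}\le\delta/4$ is at most $2(\alpha(\delta)-\alpha(-\delta))$.
\end{lemma}

\begin{proof}
By Fact \ref{f:c}(i) and (ii), $f(\phi)$ is a nonzero constant times $e^{\ii nN\phi}e^{g(\phi)}$, with $g$ continuous and $2\pi$-periodic. So $f$ has winding number $nN$. By (iii), $e^{\ii nN\phi}f(\phi)$ is a polynomial of degree $2nN$ in $e^{\ii\phi}$. Its winding number is $2nN$, so all of its roots lie in the open unit disc. This proves \eqref{e:factor}. Differentiating,
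\[
\alpha'(\phi)=\frac12\sum_l\frac{1-\abs{\zeta_l}^2}{\abs{e^{\ii\phi}-\zeta_l}^2}>0 .
\]
Let $\zeta_l=re^{\ii\beta}$, $\abs\beta\le\pi$, satisfy $\abs{1-\zeta_l}\le\delta/4$. Then $1-r\le\delta/4$ and $\abs\beta\le\delta/2$, so the interval $\abs{\phi-\beta}\le1-r$ lies in $[-\delta,\delta]$. On it, $\abs{e^{\ii\phi}-\zeta_l}^2\le2(1-r)^2$. Hence this root contributes at least $1/2$ to $\alpha(\delta)-\alpha(-\delta)$.
\end{proof}

Given $B_1,\dots,B_N\in\GG$ and an interval $I=a:b$ in $1:N$, put
\[
f_I(\phi)=c(R_\phi B_b\cdots R_\phi B_a).
\]
Let $\Theta_I(\delta)$ be the increase of a continuous argument of $f_I$ on $[-\delta,\delta]$. Lemma \ref{l:roots} applies to $f_I$, with the identity as leftmost matrix.

\begin{lemma}\label{l:split}
Let $0<\delta\le1$, and suppose that $z$ of the roots $\zeta_l$ of $f_{1:N}$ satisfy $\abs{1-\zeta_l}\le\delta/4$. Then there are at least $z/(92n)$ pairwise disjoint intervals $I$ with $\Theta_I(\delta)\ge1/2$.
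\end{lemma}

\begin{proof}
We may assume $z\ge1$, so that $\Theta_{1:N}\ge z/2\ge1/2$. By Fact \ref{f:c}, $\Theta_I\le2n$ if $I$ is a single point, and $\Theta_{I\cup I'}\le\Theta_I+\Theta_{I'}+10n$ if $I$ and $I'$ are adjacent.

Starting from the left, repeatedly cut off the shortest initial interval with $\Theta_I\ge1/2$. This produces $r\ge1$ intervals, and possibly a remainder with $\Theta_I<1/2$. By minimality, every piece has $\Theta_I\le1/2+12n$. Therefore $z\le2\Theta_{1:N}\le2(r+1)(1/2+22n)\le92nr$.
\end{proof}

For the next lemma, fix $0<\eps\le1$ and an integer $\Lambda\ge4/\eps$, and put $m_j=\Lambda^j$ for $j\ge0$. The \emph{cells of level $j$} are the $2^{m_j}$ half-open intervals of length $\delta_j=2\pi2^{-m_j}$ that partition $[0,2\pi[$. A \emph{string} is a nonempty finite sequence $w=(b_1,\dots,b_N)$ of blocks. We put $q(w)=\prod_kq(b_k)$, and write $w_I$ for the substring indexed by an interval $I$.

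\begin{lemma}\label{l:budget}
Let $\mu$ be a Borel probability measure on $[0,2\pi[$. For each string $u$ and each $j\ge1$, let $F_j(u)$ be a union of cells of level $j$ with
\[
\mu(F_j(u))\le C_12^{-\eps m_j},
\]
where $C_1$ does not depend on $u$ or $j$. Then for $\mu$-almost every $\theta$ there is $j_0\ge0$ with the following property. Let $w$ be any string. For each $j>j_0$, let $\I_j$ be a set of pairwise disjoint intervals $I$ such that $\theta\in F_j(w_I)$. Then
\begin{equation}\label{e:budget}
\sum_{j>j_0}m_j\abs{\I_j}\le\frac4\eps\log_2\frac1{q(w)} .
\end{equation}
\end{lemma}

\begin{proof}
\textsf{Step 1: weights that depend on $\theta$.} Fix $j_0$. Let $p_{j_0}(u)=q(u)$ if $u$ is a single block, and $p_{j_0}(u)=0$ otherwise. Define recursively
\[
Q_j(w)=\sum_{w=u_1\cdots u_r}\ \prod_{l=1}^rp_j(u_l),\qquad
p_j(u)=p_{j-1}(u)+2^{\eps m_j/2}\,\mathbf 1_{F_j(u)}(\theta)\,Q_{j-1}(u).
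\]
The sum runs over all ways of cutting $w$ into $r\ge1$ strings. As functions of $\theta$, both $p_j$ and $Q_j$ are constant on cells of level $j$. Also
\begin{equation}\label{e:Q}
Q_j(uv)\ge Q_j(u)Q_j(v),\qquad Q_j\ge Q_{j-1},\qquad Q_j(u)\ge2^{\eps m_j/2}Q_{j-1}(u)\ \text{ if }\theta\in F_j(u).
\end{equation}
Put $Z_j=\sum_up_j(u)$. If $Z_j\le1/2$, then $\sum_wQ_j(w)=\sum_{r\ge1}Z_j^r\le1$. Summing over the $2^{m_{j-1}}$ cells of level $j-1$, we obtain
\[
\int_{\{Z_{j-1}\le1/2\}}(Z_j-Z_{j-1})\,d\mu\le2^{m_{j-1}}\,2^{\eps m_j/2}\,C_12^{-\eps m_j}\le C_12^{-\eps m_j/4}.
\]
Since $Z_{j_0}\le1/4$, wherever some $Z_j$ exceeds $1/2$ the increments up to the first such $j$ add up to at least $1/4$. By Markov's inequality, this happens on a set of measure at most $4C_1\sum_{j>j_0}2^{-\eps m_j/4}$, which tends to zero as $j_0\to\infty$. So for almost every $\theta$ there is $j_0$ such that
\begin{equation}\label{e:kraft}
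Q_j(w)\le1\qquad\text{for all }j\ge j_0\text{ and all }w .
\end{equation}
Fix such $\theta$ and $j_0$.

\textsf{Step 2: nested intervals.} It suffices to treat the case where $\I_j$ is empty for $j$ greater than some $j_1$. Go through the levels downwards from $j_1$. \emph{Keep} $I\in\I_j$ if, for every kept interval $I'$ of higher level, either $I\subset I'$ or $I\cap I'=\emptyset$. Let $\I_j'$ be the set of kept intervals of level $j$.

An interval rejected because of $I'$ contains an endpoint of $I'$. So each $I'$ rejects at most two intervals per level, and $\abs{\I_j}\le\abs{\I'_j}+2\sum_{l>j}\abs{\I'_l}$. As $\sum_{j<l}m_j\le m_l/3$,
\begin{equation}\label{e:prune}
\sum_jm_j\abs{\I_j}\le2\sum_jm_j\abs{\I'_j}.
\end{equation}

\textsf{Step 3: multiplying the gains.} Call an interval $I$ \emph{$j$-clean} if every kept interval of level at most $j$ is contained in $I$ or disjoint from it. We claim that for such $I$,
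\[
\log_2Q_j(w_I)\ge\log_2q(w_I)+\frac\eps2\sum_{j_0<l\le j}m_l\,\#\{I'\in\I'_l:I'\subset I\}.
\]
For $j=j_0$ this is an equality. For $j>j_0$, cut $I$ into the kept intervals of level $j$ that it contains and the maximal intervals of the remainder. All these pieces are $(j-1)$-clean. The claim follows from \eqref{e:Q} and the induction hypothesis.

Now take $j=j_1$ and let $I$ be the whole index set. Together with \eqref{e:kraft} and \eqref{e:prune}, the claim gives \eqref{e:budget}.
\end{proof}

\subsection{Proofs of Theorem \ref{t:block}, Corollary \ref{c:BF} and Theorem \ref{t:main}}

\begin{proof}[Proof of Theorem \ref{t:block}]
For each integer $C$, the angles satisfying \eqref{e:block} for all strings form a closed set. So the exceptional set $\mathcal E$ is Borel. Suppose that it has positive Hausdorff dimension. By Frostman's lemma \cite[Theorem 8.8]{Ma}, there are $0<\eps\le1/2$ and a probability measure $\mu$ with $\mu(\mathcal E)=1$ that gives mass at most $C\delta^{2\eps}$ to each interval of length $\delta$. Choose $\Lambda$, $m_j$ and the cells as above.

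\textsf{Step 1: sensitive cells.} Let a string $u$ spell the word $i_1\cdots i_s$, and write $\abs u=s$. The function
\[
(\phi_1,\dots,\phi_s)\longmapsto c(R_{\phi_s}A_{i_s}\cdots R_{\phi_1}A_{i_1})
\]
does not vanish on $\R^s$, so it has a continuous argument. By Lemma \ref{l:roots} with $N=1$, this argument is increasing in each variable. Let $\alpha_u(\theta)$ be its value when $\phi_r=\theta$ for $i_r\in\P_0$ and $\phi_r=0$ otherwise. Then $\alpha_u$ is increasing, and it gains at most $2\pi n\abs u$ over a period.

Call a cell \emph{sensitive} for $u$ if $\alpha_u$ gains at least $1/2$ on the concentric closed interval of three times its length. At each level, at most $12\pi n\abs u$ cells are sensitive. Let $F_j(u)$ be the union of the sensitive cells of level $j$ if $\abs u\le2^{\eps m_j}$, and let it be empty otherwise. Then
\[
\mu(F_j(u))\le12\pi n\,2^{\eps m_j}\,C\delta_j^{2\eps}\le C_12^{-\eps m_j}.
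\]
Fix $\theta\in\mathcal E$ and $j_0$ for which the conclusion of Lemma \ref{l:budget} holds. We shall prove \eqref{e:block} at this $\theta$, which is a contradiction.

\textsf{Step 2: cancellation and roots.} Let $w=(b_1,\dots,b_N)$ and $B_k=A_{b_k}(\theta)$. Let $z_j$ be the number of roots of $f_{1:N}$ with $\abs{1-\zeta_l}\le2^{-m_j}$. Evaluate \eqref{e:factor} at $\phi=0$, and group the roots according to the ranges $2^{-m_{j+1}}<\abs{1-\zeta_l}\le2^{-m_j}$. This gives
\begin{equation}\label{e:loss}
\log_2\frac{\prod_k\abs{c(B_k)}}{\abs{c(B_N\cdots B_1)}}=\sum_{l=1}^{2nN}\log_2\frac1{\abs{1-\zeta_l}}\le2nNm_{j_0+1}+\Lambda\sum_{j>j_0}m_jz_j .
\end{equation}
For $j\ge1$ we have $2^{-m_j}\le\delta_j/4$ and $\delta_j\le1$. So Lemma \ref{l:split} provides at least $z_j/(92n)$ disjoint intervals $I$ with $\Theta_I(\delta_j)\ge1/2$.

The function $f_I(\phi)$ is obtained by changing the angle from $\theta$ to $\theta+\phi$ at the last letter of each block of $w_I$, and nowhere else. These letters lie in $\P_0$. Monotonicity in each angle therefore gives
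\[
\alpha_{w_I}(\theta+\delta_j)-\alpha_{w_I}(\theta-\delta_j)\ge\Theta_I(\delta_j)\ge1/2 .
\]
Thus the cell of level $j$ that contains $\theta$ is sensitive for $w_I$.

\textsf{Step 3: summing over levels.} Let $\I_j$ consist of those of the above intervals with $\abs{w_I}\le2^{\eps m_j}$. They satisfy $\theta\in F_j(w_I)$, so \eqref{e:budget} applies. Each of the other intervals satisfies $\sum_{k\in I}\min\{1,\abs{b_k}2^{-\eps m_j}\}\ge1$. Hence
\[
z_j\le92n\Bigl(\abs{\I_j}+\sum_{k=1}^N\min\{1,\abs{b_k}2^{-\eps m_j}\}\Bigr).
\]
For $s\ge1$, separating the levels with $2^{\eps m_j/2}\le s$ from the others gives
\[
\sum_jm_j\min\{1,s2^{-\eps m_j}\}\le\frac4\eps\log_2s+\sum_jm_j2^{-\eps m_j/2}\le C(1+\ln s).
\]
Since $q(b_k)\le1/4$, the right side of \eqref{e:loss} is at most $C\sum_k\ln(\abs{b_k}/q(b_k))$. Fact \ref{f:c}(i) now yields \eqref{e:block}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:BF}]
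Take $A_1=H$, $A_2=B$ and $\P_0=\{2\}$. Use the blocks $1^a2$, $a\ge0$, with weights $1/(4(a+1)(a+2))$. The matrix $R_\theta BM$ is a product of $k+1$ blocks whose exponents $a_l$ add up to $t-k$. Since $\ln\norm{\wedge^n(R_\theta BH^a)}\ge a\chi(H)-C$, Theorem \ref{t:block} gives
\[
\ln\norm{\wedge^nM}\ge(t-k)\chi(H)-C\sum_{l=1}^{k+1}\ln(2+a_l).
\]
The claim follows by concavity of the logarithm, after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(a) By the Jordan form,
\begin{equation}\label{e:jordan}
s\chi(A_i)\le\ln\norm{\wedge^nA_i^s}\le s\chi(A_i)+C\ln(1+s),\qquad s\ge1 .
\end{equation}
Submultiplicativity then gives the upper bound on $\ln\norm{\wedge^n\Phi_\sigma(t)}$ for every family. The families for which the lower bound fails for every $C$ form a Borel set $\mathcal N$.

In case (S), apply Theorem \ref{t:block} with $\P_0=\P$ and the dictionary of runs,
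\begin{equation}\label{e:runs}
\B=\{i^s:i\in\P,\ s\ge1\},\qquad q(i^s)=\frac1{4\abs\P s(s+1)} .
\end{equation}
By \eqref{e:jordan}, for every family the set of $\theta$ with $(R_\theta A_i)_i\in\mathcal N$ is null. Rotation preserves Haar measure, so $\mathcal N$ is null by Fubini's theorem.

In case (D), openness allows us to take the $T_i$ in Definition \ref{d:dom} rational. So it suffices to treat the families that satisfy the definition with fixed $T_i$. The maps $A_i\mapsto A_i^\theta:=T_i^{-1}R_\theta T_iA_i$ preserve this set of families and Lebesgue measure.

Apply Theorem \ref{t:block} to the matrices $T_iA_iT_{i'}^{-1}$, indexed by the edges $(i',i)$, and rotate all of them. Take as blocks the walks $(i',i)(i,i)^{s-1}$, with weights $1/(4\abs{E(\P)}s(s+1))$. The matrix of such a block is $T_i(A_i^\theta)^sT_{i'}^{-1}$, whose norm is at least $C^{-1}\rho(A_i^\theta)^s$. The first $t-1$ edges of $\sigma$ form blocks of lengths $S_1-1,S_2,\dots,S_{N_t}$, the first being omitted if $S_1=1$. Their product is
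\[
T_{\sigma(t-1)}\,\Phi_\sigma(t)\,\bigl(T_{\sigma(0)}A^\theta_{\sigma(0)}\bigr)^{-1},
\]
where $\Phi_\sigma$ refers to the family $(A_i^\theta)$. Hence $(A_i^\theta)\notin\mathcal N$ for almost every $\theta$, and Fubini's theorem applies again.

(b) Choose $\chi_*>0$ with $\chi(A_i)\ge\chi_*$ at all vertices with a self-loop. At most $N_t$ time steps are spent at the other vertices. By (a),
\[
\frac nt\ln\norm{\Phi_\sigma(t)}\ge\frac1t\ln\norm{\wedge^n\Phi_\sigma(t)}\ge\chi_*-C\nu(t)-C\psi(\nu(t)).
\]
The right side is at least $\chi_*/2$ when $\nu(t)$ is small enough.

(c) For any matrix $M$ there is a unit vector $v$ with $\norm{Mx}\ge\norm M\abs{v^\top x}$ for all $x$. So, with the weights \eqref{e:runs}, the unit vectors $x$ with $\norm{A_wx}<q(w)\norm{A_w}$ have spherical measure at most $Cq(w)$. Since $\sum_wq(w)<\infty$, almost every $x$ satisfies this inequality for only finitely many strings $w$. The matrices are invertible, so these strings can be absorbed into the constant. For the string of runs of $\sigma$ we have $\ln(1/q(w))\le CL(t)$, and (c) follows from (a).
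\end{proof}

\subsection{Proofs of Theorem \ref{t:fat} and Proposition \ref{p:general}}

\begin{proof}[Proof of Theorem \ref{t:fat}]
Write $\lambda_l=\lambda_l(A_1)$. The eigenvalue $\lambda_1$ is real and simple. Let $v$ and $\xi$ be its right and left eigenvectors, with $\xi^\top v=1$. There are $g>0$ and real $\beta,\varphi$ such that
\begin{equation}\label{e:asym}
A_1^a=\lambda_1^av\xi^\top+O(a^d\abs{\lambda_2}^a),\qquad
\xi^\top A_2^sv=\rho(A_2)^s\bigl(\beta\cos(s\omega+\varphi)+O(e^{-gs})\bigr).
\end{equation}

(a) A pair is stabilizable exactly when some product has norm less than one, since that product can be repeated. This is an open condition.

For density, first conjugate $A_2$ by a matrix near the identity so that $\beta\ne0$. Then vary $\omega$ in an arbitrarily small interval, keeping $\rho(A_2)$, the two leading spectral projections and the remaining part of $A_2$ fixed. This does not change $\beta$, $\varphi$ or the error term in \eqref{e:asym}. For large $s$, the number $\xi^\top A_2^sv$ changes sign on the interval, so it vanishes for some $\omega$. For that choice,
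\[
\norm{A_1^aA_2^sA_1^a}=O(a^{2d}\abs{\lambda_1\lambda_2}^a)\to0\qquad\text{as }a\to\infty .
\]

(b) By Theorem \ref{t:main}, there are $C_0,\eta>0$ and a set $\U_0\subset\U$ of positive measure on which \eqref{e:main} holds with constant $C_0$, and $\ln\rho(A_1)\ge2\eta$. Choose $C>0$ with $C_0\ln(1+s)\le\eta s+C$ for all $s\ge1$. Multiply the second matrix of each pair in $\U_0$ by $e^{2C+2\eta}$. The new pairs form a subset of $\U$ of positive measure, and \eqref{e:main} is unchanged. Since $N_t\le2\kappa_2(t)+1$, they satisfy
\[
\ln\norm{\Phi_\sigma(t)}\ge2\eta\kappa_1(t)+(2C+2\eta)\kappa_2(t)-\eta t-C(2\kappa_2(t)+1)=\eta t-C .
\]

(c) For irrational $\vartheta$ and real $y$, there are infinitely many positive integers $s$ such that $s\vartheta-y$ is within $3/s$ of an integer \cite[Theorem 440]{HW}. Hence $\abs{\cos(s\omega+\varphi)}\le3\pi/s$ for infinitely many $s$. For these, \eqref{e:asym} and $\norm{A_2^s}\le C\rho(A_2)^s$ give
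\[
\norm{A_1^sA_2^sA_1^s}\le Cs^{-1}\rho(A_1)^{2s}\rho(A_2)^s .
\]
Repeating the word $1^s2^s1^s$ gives limiting frequency $\nu=2/(3s)$, and the upper limit in (c) is at most $-\ln(s/C)/(3s)$. This is less than $-\psi(\nu)/3$ for large $s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:general}]
Put $D=\abs\P d^2$. We use two classical inequalities for a real polynomial $p$ of degree at most $k$ on $\mathcal Q=[-1,1]^D$. Bernstein's growth inequality, applied in each variable, gives $\abs p\le3^{Dk}\sup_{\mathcal Q}\abs p$ on the closed unit polydisc. The Remez inequality of \cite{BG} states that $\sup_{\mathcal Q}\abs p\le(4D/y)^k\sup_F\abs p$ for every $F\subset\mathcal Q$ of relative measure $y>0$.

Fix an invertible family $(A_i)$ and use the dictionary \eqref{e:runs}. For $w=(i_1^{s_1},\dots,i_N^{s_N})$ and $U=(U_i)_{i\in\P}\in\mathcal Q$, let $p_w(U)$ be the $(1,1)$ entry of
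\[
\bigl(U_{i_N}A_{i_N}^{s_N}\operatorname{adj}U_{i_N}\bigr)\cdots\bigl(U_{i_1}A_{i_1}^{s_1}\operatorname{adj}U_{i_1}\bigr).
\]
This polynomial has degree at most $dN$. Choose complex unitary $U_i$ that make each $U_iA_iU_i^{-1}$ upper triangular with $\lambda_1(A_i)$ in the first position. At this point of the polydisc, $\abs{p_w}=\prod_k\rho(A_{i_k})^{s_k}$. The two inequalities now give
\[
\abs{p_w(U)}\ge\bigl(3^{-D}q(w)\bigr)^{dN}\prod_k\rho(A_{i_k})^{s_k}
\]
outside a subset of $\mathcal Q$ of relative measure at most $4Dq(w)$.

By the Borel--Cantelli lemma, almost every $U$ violates this for only finitely many $w$. As $\operatorname{adj}U_i=(\det U_i)U_i^{-1}$, the asserted estimate holds for the family $(U_iA_iU_i^{-1})$. By Fubini's theorem, some invertible $U$ works for almost every $(A_i)$, and conjugation by $U$ preserves null sets. This proves the first claim. The second follows because $L(t)\le N_t\ln(1+t)$, and a stabilizing signal has $\norm{\Phi_\sigma(t)}\le1$ for large $t$.
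\end{proof}

\end{document}
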